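\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1: }}{\hspace*{\fill}$\blacksquare$\par\medskip}

\newcommand{\PF}{\mathrm{PF}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Circ}{\mathrm{Circ}}
\newcommand{\Live}{\mathrm{Live}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\im}{\mathrm{im}\,}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}

\title{Minimal-Model Logic Systems over Finite Domains:\\ A Classification of Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the logic systems obtained by giving minimal-model semantics to conjunctions of constraints from a fixed finite language over a finite partially ordered domain. Model checking is always in P or co-NP-complete, also when fixed and varying variables are allowed. With existential quantifiers it is always in P, NP-complete, co-NP-complete or $D^P$-complete. The case can be computed from the language and the order. Earlier classifications covered two values and, with varying variables, three values. If NP $\neq$ co-NP, the four cases determine the weakest of four propositional systems of Shen and Zhao into which the given system has a poly-time model-equivalent reduction that also preserves non-models.
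\end{abstract}

\section{Introduction}

Logic systems whose model existence problem lies in NP can differ widely in expressive power. Shen and Zhao \cite{sz} compared four of them by means of the model-equivalent reductions of \cite{zkb}:
\begin{itemize}
\item $\PF$, propositional formulas with their usual models,
\item $\exists\PF$, existentially quantified propositional formulas with free variables,
\item $\Min\PF$, propositional formulas with their minimal models,
\item $\Min\exists\PF$, existentially quantified formulas with their minimal models.
\end{itemize}
What separates them is \emph{model checking}, which is respectively in P, NP-complete, co-NP-complete and $D^P$-complete. In particular, minimization can take a system beyond $\exists\PF$ without making model existence harder. It is natural to ask for which systems this happens, and whether anything lies between the four complexities.

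We study this question for systems given by a finite set $\Gamma$ of relations on a finite partially ordered domain. The following is known.
\begin{itemize}
\item Minimal model checking for propositional formulas is co-NP-complete \cite{cadoli}. For each finite Boolean $\Gamma$ it is in P or co-NP-complete, as shown by Kirousis and Kolaitis \cite{kk1}. They also proved a Boolean dichotomy for inference \cite{kk2}.
\item Nordh and Jonsson \cite{nj} proved dichotomies for three-valued circumscription with varying variables.
\item Model existence is in P or NP-complete over every finite domain, by the theorem of Bulatov \cite{bulatov} and Zhuk \cite{zhuk}.
\end{itemize}
The last theorem does not settle minimal model checking. A model fails to be minimal when \emph{some} variable can be lowered. This can be easy to decide even though it is NP-complete to decide whether a specified variable can be lowered. Moreover, the auxiliary variables of a gadget are minimized too, so the usual gadget reductions break down. Indeed, languages with the same polymorphisms can have different complexities (Example 2), as happens for surjective constraint satisfaction \cite{rainbow}.

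We prove the following for every finite $\Gamma$ and every partial order on its domain.
\begin{itemize}
\item Minimal model checking is in P or co-NP-complete, with or without fixed and varying variables (Theorem \ref{t-circ}). Accordingly, clausal inference is in co-NP or is NP-hard (Corollary \ref{c-inf}).
\item With existential quantifiers, minimal model checking is in P, NP-complete, co-NP-complete or $D^P$-complete (Theorem \ref{t-four}).
\item If NP $\neq$ co-NP, these cases say exactly which of the four systems above can express the given one by a poly-time reduction in the sense of Definition \ref{d-red} (Theorem \ref{t-place}).
\end{itemize}
All classifications are effective.

Section 2 gives the definitions and the known results that we use. Section 3 proves a dichotomy for a constraint problem with visible and hidden variables, which is the technical core of the paper. Section 4 derives the classifications from it.

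\section{Constraint Systems and Model-equivalent Reduction}

A \emph{logic system} consists of theories, interpretations of polynomial length, and a relation saying which interpretations are models of which theories. Its model checking problem is to decide this relation.

\begin{definition}\label{d-red}
We write $\cS\preceq\cS'$ if there are poly-time functions $f,g$ such that, for each theory $t$ of $\cS$,
\begin{itemize}
\item $g(t,\cdot)$ restricts to a bijection from the models of $t$ onto the models of $f(t)$, and
\item $g(t,\cdot)$ sends non-models of $t$ to non-models of $f(t)$.
\end{itemize}
\end{definition}

The first condition is poly-time model-equivalent reduction as defined in \cite{zkb,sz}. The separation proofs in \cite{sz} use the second condition as well, so we make it explicit.

Let $D$ be a finite nonempty set. A \emph{constraint language} $\Gamma$ is a finite set of relations on $D$. A \emph{$\Gamma$-formula} is a conjunction of atoms $R(v_1,\dots,v_r)$ with $R\in\Gamma$, over a declared finite set of variables. The satisfiability problem for $\Gamma$-formulas is $\CSP(\Gamma)$.

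\begin{definition}
A \emph{policy} is a nonempty set $\cK$ whose members, called \emph{kinds}, are partial orders on $D$ or the symbol $*$. A theory of $\Circ(\Gamma,\cK)$ is a $\Gamma$-formula in which every variable $v$ has a kind $\kappa(v)\in\cK$. Variables of kind $*$ are \emph{varying}.

For assignments $s,t$, we say that $t$ is \emph{below} $s$ if $t(v)\le s(v)$ in the order $\kappa(v)$ for every non-varying $v$. It is \emph{smaller} than $s$ if, in addition, $t(v)\neq s(v)$ for some non-varying $v$. A model of the formula is \emph{minimal} if no model is smaller. The models in the system $\Circ(\Gamma,\cK)$ are the minimal ones.
\end{definition}

We write $\Min(\Gamma,\le)$ for $\Circ(\Gamma,\{\le\})$. Circumscription with minimized, fixed and varying variables is the policy $\{\le,=,*\}$.

\begin{definition}
A theory of $\Min(\exists\Gamma,\le)$ is a formula $\exists Y\varphi$, where $\varphi$ is a $\Gamma$-formula. Its models are the pointwise minimal assignments among those assignments to the free variables that extend to a model of $\varphi$.
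\end{definition}

A satisfiable formula has a minimal model, so model existence is in NP for all these systems.

\begin{lemma}\label{l-known}\
\begin{description}
\item (1) A system with model checking in P reduces to $\PF$. A system with model checking in NP reduces to $\exists\PF$. \cite[Theorem 1]{sz}
\item (2) $\PF\preceq\exists\PF\preceq\Min\exists\PF$ and $\PF\preceq\Min\PF\preceq\Min\exists\PF$. (See \cite[Lemma 2]{sz} and its proof.)
\item (3) $\CSP(\Gamma)$ is in P or NP-complete \cite{bulatov,zhuk}, and a valid case can be computed from $\Gamma$ \cite{siggers}. In the first case solutions can be found in polynomial time \cite{cohen}.
\end{description}
\end{lemma}

The constructions behind (1) and (2) preserve non-models, as Definition \ref{d-red} requires.

\medskip\noindent{\bf Example 1.} Let $D=\{a,b,\top\}$, where $a,b<\top$ and $a,b$ are incomparable. Put
$$R=\{(\top,\top,\top),\ (b,a,a),\ (a,b,a),\ (a,a,b)\}.$$
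In a connected $\{R\}$-formula, the all-$\top$ model is minimal if and only if the formula, read as an instance of positive 1-in-3-SAT, is unsatisfiable. That problem is NP-complete \cite{schaefer}, so model checking for $\Min(\{R\},\le)$ is co-NP-complete.

\medskip\noindent{\bf Example 2.} Add three elements $p,q,r$, with $p,r<q$ and no other new comparisons. Let $R'$ consist of $(\top,\top,\top,p)$, $(\top,\top,\top,q)$, and the last three tuples of $R$, each extended by $r$.

Consider an $\{R'\}$-formula in which every variable occurs in an atom. A model that uses $q$ is not minimal, since $q$ can be replaced by $p$. In a model that avoids $q$, no fourth argument can be lowered, and hence no variable can. So model checking is in P. Yet it is NP-complete to decide whether a specified variable can be lowered from $\top$. The language $\{R',R\}$ has the same polymorphisms as $\{R'\}$, because $R$ is a projection of $R'$, but its model checking problem is co-NP-complete.

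\section{Live Solutions}

Structures in this section are finite, relational and many-sorted. We write $X_i$ for the domain of sort $i$. Homomorphisms and powers are taken sort by sort, and substructures are induced. An \emph{instance} over $B$ is a structure of the same signature, whose sorts may be empty. Its elements are called variables, and its \emph{solutions} are its homomorphisms to $B$.

A \emph{polymorphism} of $X$ is a homomorphism $q:X^n\to X$. It is \emph{idempotent} if $q(x,\dots,x)=x$. A \emph{retraction} is an endomorphism $r$ with $rr=r$, and its image is a \emph{retract}. Every endomorphism has a power that is a retraction.

\begin{definition}
A \emph{template} is a structure $B$ with a set of \emph{visible} sorts and an element $0$ in every sort, such that
\begin{itemize}
\item every relation contains the all-$0$ tuple, and
\item on each visible sort, $\{0\}$ is one of the relations.
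\end{itemize}
A solution is \emph{live} if it gives a nonzero value to a variable of visible sort. $\Live(B)$ is the problem of deciding whether an instance has a live solution.
\end{definition}

The remaining sorts are \emph{hidden}. Their values do not count towards liveness, and there need not be any way of forcing them to $0$. They will represent varying and quantified variables.

\begin{theorem}\label{t-live}
For every template $B$, the problem $\Live(B)$ is in P or NP-complete, and a valid case can be computed from $B$. In the first case a live solution can be found in polynomial time whenever one exists.
\end{theorem}

The proof attaches a finite structure, a \emph{kernel}, to each way of restricting the variables to lists of values. An easy kernel lets us either find a live solution or delete a value from a list. A hard kernel yields an NP-hardness reduction in which auxiliary variables cannot become live by accident. Factoring through a tractable structure, and using powers as gadgets, are ideas from promise constraint satisfaction \cite{bbko}. The cases in Lemma \ref{l-guard} were suggested by Szendrei's classification of algebras whose unary operations form a group with zero \cite{szendrei}, although we do not use her result.

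Call a structure $E$ \emph{hard} if some sort has disjoint nonempty subsets $H_0,H_1$ with the following property. For every idempotent polymorphism $q$ of $E$ there is an index $k$ such that, for $x_1,\dots,x_n\in H_0\cup H_1$, the value $q(x_1,\dots,x_n)$ lies in the same set $H_\epsilon$ as $x_k$. We then say that $q$ \emph{follows} argument $k$.

\begin{lemma}\label{l-bz}
It is decidable whether $E$ is hard. If it is not, then instances over $E$ with prescribed values for some variables can be solved in polynomial time.
\end{lemma}
\begin{proof}
For one sort this is the theorem of Bulatov and Zhuk \cite{bulatov,zhuk}, in the form conjectured in \cite{bjk}. Decidability follows from \cite{siggers}.

In general, take the disjoint union of the sorts and add a unary relation for each sort. The idempotent polymorphisms of the union are those of $E$, extended arbitrarily to tuples of mixed sorts. One of them is binary and commutative on all mixed pairs. Hence sets $H_0,H_1$ for the union must lie in a single sort, and the union is hard exactly when $E$ is.
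\end{proof}

Fix a template $B$. A structure of its signature is \emph{pointed} if it meets two conditions. First, it has a \emph{base point}, that is, one element of each sort such that these elements satisfy all relations. Second, in each visible sort the symbol for $\{0\}$ denotes a single element, again written $0$. Powers and retracts of pointed structures are pointed.

A pointed structure is \emph{live} if some visible sort contains a nonzero element. A homomorphism between pointed structures is \emph{live} if it takes a nonzero value on a visible sort, and \emph{dead} otherwise. Homomorphisms preserve $0$ on visible sorts. So a composite $h(h_1,\dots,h_l)$ is dead whenever $h$ is dead or all the $h_j$ are dead.

Let $X$ be pointed and let $F$ be a nonempty set of homomorphisms $X^n\to B$. We write $\im F$ for the substructure of $B$ on the union of their images, which is pointed. For $f\in F$ and a tuple $a=(a_1,\dots,a_n)$ of endomorphisms of $X$, we write $f(a)$ for the homomorphism $x\mapsto f(a_1x,\dots,a_nx)$. The identity map is written $1$.

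\begin{lemma}\label{l-kernel}
Let $A$ be a live pointed substructure of $B$. One can compute a live pointed structure $E$, called a \emph{kernel} of $A$, with the following properties. Here $S$ is the set of endomorphisms of $E$.
\begin{description}
\item (K1) There are homomorphisms $\alpha:A^k\to E$ and $\beta:E\to B$, for some $k$, such that $\beta\alpha$ is live.
\item (K2) Let $F$ be a set of homomorphisms $E^n\to B$ with a live member. Then there are a homomorphism $\gamma:(\im F)^l\to E$, maps $f_1,\dots,f_l\in F$ and tuples $a_1,\dots,a_l\in S^n$ with
$$\gamma(f_1(a_1),\dots,f_l(a_l))=1.$$
\item (K3) Every member of $S$ is an automorphism or is dead.
\end{description}
\end{lemma}
\begin{proof}
For pointed substructures $U,U'$ of $B$, say that $U$ \emph{reaches} $U'$ if $U'=\im F$ for a set $F$ of homomorphisms from some power of $U$. This relation is reflexive. It is transitive, as one sees by composing homomorphisms on disjoint sets of arguments. It is also decidable. Indeed, each value $f(x)$ is a value of the map obtained by identifying the arguments that are equal in $x$, so the exponent $\max_i|B_i|$ suffices.

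There are finitely many substructures. Hence $A$ reaches a live $T$ such that every live structure reached by $T$ reaches $T$ in turn. Choose a visible sort $i$ with $T_i\neq\{0\}$. Put $m=|T_i|$ and $X=T^m$, and let $z\in X_i$ list the elements of $T_i$. Let $E_0$ be a smallest retract of $X$ containing $z$, and let $E$ be a smallest live retract of $E_0$. All these objects are computable.

(K1) Let $r:X\to E$ be a retraction, and let $y$ be a nonzero visible element of $E$. Each coordinate $y_c$ is a value of a homomorphism $g_c$ from a power of $A$ to $T$. Put $\alpha=r(g_1,\dots,g_m)$, using disjoint arguments for the $g_c$. Then $\alpha$ takes the value $y$. Let $\beta$ be the projection to a nonzero coordinate of $y$.

(K2) First let $F$ be a set of homomorphisms $X^n\to B$ with a live member. Then $T$ reaches the live structure $U=\im F$, so $U$ reaches $T$. Thus every coordinate of $z$ is a value of a homomorphism from a power of $U$ to $T$. Every element of $U_i$ has the form $f(x_1,\dots,x_n)$ with $f\in F$ and $x_j\in X_i$. Every element of $X_i$ is the image of $z$ under an endomorphism of $X$ that selects and repeats coordinates. Combining these expressions for the $m$ coordinates gives an endomorphism
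\begin{equation}\label{e-fix}
\gamma(f_1(a_1),\dots,f_l(a_l))
\end{equation}
of $X$ that fixes $z$. Here $\gamma:U^l\to X$ is a homomorphism, $f_j\in F$, and each $a_j$ is a tuple of endomorphisms of $X$.

Now let $F$ consist of homomorphisms $E_0^n\to B$. Precompose them with the retraction $r_0:X\to E_0$, which does not change $\im F$. Restrict the resulting map (\ref{e-fix}) to $E_0$ and apply $r_0$. We obtain an endomorphism of $E_0$ that fixes $z$ and has the form required in (K2). By the minimality of $E_0$, its power that is a retraction must be the identity. So it is an automorphism, and composing $\gamma$ with its inverse proves (K2) for $E_0$. The same precomposition and restriction carry (K2) from $E_0$ to its retract $E$.

(K3) Let $J$ be the set of non-automorphisms in $S$. A product with a factor in $J$ belongs to $J$. By the minimality of $E$, every member of $J$ has a dead power. In a product of more than $|S|$ members of $J$, two prefixes are equal, say $u=uy$ with $y\in J$. Then $u=uy^j$ for all $j$, so the product is dead.

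Suppose that some $w\in J$ is live. Let $u$ be a live product of as many members of $J$ as possible. There is a coordinate projection $\pi:E\to T$ such that $\pi u$ is live. Applying (K2) to $\{\pi u\}$ and composing with $w$ gives
$$w=\gamma(\pi ua_1w,\dots,\pi ua_lw).$$
Since $a_jw\in J$, every $ua_jw$ is dead by the choice of $u$. Hence $w$ is dead, a contradiction.
\end{proof}

Let $E$ be a kernel. We also write $0$ for the constant endomorphism onto a fixed base point of $E$. If $q$ is a polymorphism and $a\in S^n$, then $q(a)\in S$. By (K3), $q(a)$ is live exactly when it is an automorphism. We shall use three rules without further comment.
\begin{itemize}
\item Dead endomorphisms agree on the visible sorts. So replacing a dead entry of $a$ by $0$ does not affect whether $q(a)$ is live. Also, $q(0,\dots,0)$ is dead.
\item For an automorphism $g$ we have $q(a_1g,\dots,a_ng)=q(a)g$, which is live exactly when $q(a)$ is. Note that $0g=0$.
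\item Composing $q$ with an automorphism does not change the tuples at which it is live. In particular, if $q(1,\dots,1)$ is live, we may assume that $q$ is idempotent.
\end{itemize}

Let $Z\subseteq S^4$, and divide the arguments of a $4l$-ary polymorphism $q$ into $l$ blocks of four. Call $q$ \emph{$Z$-blind} if, in a tuple $a\in S^{4l}$, replacing a block that belongs to $Z$ by $(0,0,0,0)$ never affects whether $q(a)$ is live.

\begin{lemma}\label{l-guard}
Let $E$ be a kernel that is hard, with sets $H_0,H_1$. There are a set $Z\subseteq S^4$, idempotent $4$-ary polymorphisms $p_1,p_2,p_3$, and elements $h_0\in H_0$, $h_1\in H_1$, $c\in H_0\cup H_1$ such that
\begin{description}
\item (G1) $p_j(x_1,x_2,x_3,c)=x_j$ for all $x_1,x_2,x_3\in\{h_0,h_1\}$;
\item (G2) $p_j(a)$ is dead for all $a\in Z$;
\item (G3) if a $Z$-blind polymorphism is live at some tuple over $S$, then it is live at a tuple in which each block has the form $(b,b,b,b)$, where $b\in S$ may depend on the block.
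\end{description}
\end{lemma}
\begin{proof}
Call a binary polymorphism $\mu$ a \emph{meet} if $\mu(1,1)$ is live while $\mu(1,0)$ and $\mu(0,1)$ are dead.

\smallskip\noindent\emph{Case 1: there is a meet $\mu$.} We may assume that $\mu$ is idempotent. Note that $\mu(a,b)$ is dead whenever $a$ or $b$ is dead.

For $a,b\in S$, write $a\equiv b$ if, for every polymorphism $q$ and every tuple $d$ over $S$, the maps $q(a,d)$ and $q(b,d)$ are both live or both dead. This is an equivalence relation. All dead maps are equivalent, and none of them is equivalent to a live map. Let $Z$ be the set of quadruples whose entries are not all equivalent. Then (G3) holds: replace each block in $Z$ by zeros, and in every other block replace the entries one at a time by the first entry.

Next, for each pair $a\not\equiv b$ we find an idempotent binary polymorphism that is dead at $(a,b)$. If $a$ or $b$ is dead, take $\mu$. Otherwise both are automorphisms. By symmetry, suppose that $q(a,d)$ is live and $q(b,d)$ is dead. Put
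$$\psi(x,y)=q(y,\ d_1a^{-1}x,\dots,d_na^{-1}x).$$
Then $\psi(1,1)=q(a,d)a^{-1}$ is live, so $\psi$ can be made idempotent, and $\psi(a,b)=q(b,d)$ is dead. Combining these finitely many polymorphisms by nested applications of $\mu$ gives an idempotent binary $\nu_0$ that is dead at every inequivalent pair.

The map $(x,y)\mapsto(\nu_0(x,y),\nu_0(y,x))$ is an endomorphism of $E^2$. Choose an even power of it that is a retraction. This power has the form $(x,y)\mapsto(\nu(x,y),\nu(y,x))$, where $\nu$ is idempotent and dead at every inequivalent pair. In particular, $\nu(a,b)$ is dead whenever $a$ or $b$ is dead. Since the power is even, $\nu$ follows its first argument. So the retraction has a fixed point $(h_0,h_1)\in H_0\times H_1$, and $\nu$ is the first projection on $\{h_0,h_1\}$. Let $c=h_0$ and
$$p_1(x_1,x_2,x_3,x_4)=\nu\big(\nu(\nu(x_1,x_2),\nu(x_1,x_3)),\ \nu(x_1,x_4)\big).$$
Obtain $p_j$ from $p_1$ by exchanging $x_1$ and $x_j$. Property (G1) is immediate. If $a\in Z$, then some $a_k$ is inequivalent to $a_j$. So $\nu(a_j,a_k)$ is dead, and (G2) follows.

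\smallskip\noindent\emph{Case 2: there is no meet.} We first claim:
\begin{quote}
$(*)$ If $q(a)$ is live, then it remains live when all entries of $a$ except a suitable one are replaced by $0$.
\end{quote}
Retain a minimal set of entries, say $a_1,\dots,a_m$. Then $m\ge1$. If $m\geq2$, minimality shows that $q(a_1x,a_2y,\dots,a_my,0,\dots,0)$ is a meet. This proves $(*)$.

Let $e_k\in S^4$ have $1$ in position $k$ and $0$ elsewhere. By $(*)$, a $Z$-blind polymorphism that is live somewhere is live at a tuple with a single nonzero entry. That entry is an automorphism, so we may take it to be $1$. Fix all other blocks at the base point. This leaves a $4$-ary polymorphism $\psi$ that is live at some $e_k$ and dead on $Z$. To prove (G3), it suffices to show that $\psi(1,1,1,1)$ is live for every such $\psi$.

Call a binary polymorphism $\delta$ a \emph{difference} if $\delta(1,0)$ is live and $\delta(1,1)$ is dead. Suppose first that there is no difference. Take $Z=\emptyset$, let $p_j$ be the $j$th projection, and choose $h_0,h_1,c$ arbitrarily. If $\psi(1,1,1,1)$ were dead, identifying the three arguments of $\psi$ other than the $k$th would give a difference. So (G1)--(G3) hold.

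Now suppose that there is a difference $\delta$. We may assume that $\delta(1,0)=1$. Take $Z=\{e_1,e_2,e_3\}$. A polymorphism $\psi$ as above is then live at $e_4$, and we may assume that $\psi(e_4)=1$. Put $\rho(x,y)=\psi(x,x,x,y)$. Then $\rho(0,1)=1$, and $\rho(1,0)$ is dead by $(*)$. If $\rho(1,1)$ were dead, then $\delta(y,\rho(x,y))$ would be live at $(1,1)$ and dead at $(0,1)$ and $(1,0)$. It would be a meet. This proves (G3).

It remains to construct the $p_j$. Put $\tau(x,y,z)=\delta(x,\delta(y,z))$. It is live at $(1,1,1)$ and dead at $(1,1,0)$ and $(0,1,1)$. Make it idempotent. If $\tau$ follows its first or second argument, let $\nu_0(x,z)=\tau(x,x,z)$. Otherwise let $\nu_0(x,z)=\tau(z,x,x)$. In both cases $\nu_0$ is idempotent, follows its first argument, and is dead at $(1,0)$. The iterates $\nu_{m+1}(x,z)=\nu_0(\nu_m(x,z),z)$ have the same three properties.

Fix $c\in H_0$. For a suitable iterate $\nu$, the map $x\mapsto\nu(x,c)$ equals its own square on $H_0\cup H_1$. So it has fixed points $h_0\in H_0$ and $h_1\in H_1$. The polymorphisms $p_j(x_1,x_2,x_3,x_4)=\nu(x_j,x_4)$ satisfy (G1) and (G2).
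\end{proof}

\begin{proof}[Proof of Theorem \ref{t-live}]
Let $\cL$ be a nonempty set of pairs $(i,L)$ with $0\in L\subseteq B_i$. Define a template $B_\cL$ whose sorts are the members of $\cL$. The sort $(i,L)$ has domain $B_i$ and is visible if $i$ is. Each relation of $B$ is copied to every tuple of sorts lying over its own sorts. Forgetting the second components of the sorts turns an instance over $B_\cL$ into an instance over $B$ with the same solutions.

Let $A_\cL$ be the substructure of $B_\cL$ with domain $L$ in sort $(i,L)$. For each of the finitely many $\cL$ for which $A_\cL$ is live, compute a kernel of $A_\cL$ and test whether it is hard.

\medskip\noindent(1) \emph{Suppose that none of these kernels is hard.} Given an instance $I$, we maintain a list $L_v$ for each variable $v$, so that every solution takes a value in $L_v$ at $v$. Initially each list is the whole domain. The all-$0$ solution ensures that $0$ stays in every list.

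If all visible variables have the list $\{0\}$, we reject. Otherwise let $\cL$ be the set of pairs of a sort and a list that are currently in use. Regard $I$ as an instance over $B_\cL$. Every solution then maps into $A=A_\cL$. Take $E,\alpha,\beta$ from (K1), and a tuple $(d_1,\dots,d_k)$ of visible sort at which $\beta\alpha$ is nonzero. Choose a variable $v$ of that sort. For $0\le j\le k$ consider the statement
\begin{quote}
$Q_j$: there is a homomorphism $h:I\times A^j\to E$ such that, for all $x_1,\dots,x_j\in L_v$,
$$h(v,x_1,\dots,x_j)=\alpha(x_1,\dots,x_j,d_{j+1},\dots,d_k).$$
\end{quote}
Here $I\times A^0$ means $I$. Each $Q_j$ is decidable in polynomial time by Lemma \ref{l-bz}. The statement $Q_k$ is true, by $h(u,x)=\alpha(x)$.

If $Q_0$ is true, then $\beta h$ is a live solution, and we output it. Otherwise choose $j$ with $Q_j$ true, witnessed by $h$, and $Q_{j-1}$ false. If a solution $t$ had $t(v)=d_j$, then
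$$(u,x_1,\dots,x_{j-1})\mapsto h(u,x_1,\dots,x_{j-1},t(u))$$
would witness $Q_{j-1}$. So we may delete $d_j$ from $L_v$ and repeat. The number of rounds is linear in the number of variables.

\medskip\noindent(2) \emph{Suppose that the kernel $E$ of some $A_\cL$ is hard.} Membership in NP is clear. We reduce positive 1-in-3-SAT to $\Live(B_\cL)$, and hence to $\Live(B)$. Use the objects of Lemma \ref{l-guard}. For $k=1,2,3$, let $\bar h_k$ be the tuple $(h_0,h_0,h_0,c)$ with its $k$th entry changed to $h_1$.

Given a nonempty set of clauses, take one copy of $E$, called the \emph{master}. Take also a copy of $E^4$ for each pair $(b,C)$, where $b\in S$ and $C$ is a clause. For every such pair, with $C=(y_1,y_2,y_3)$, do the following in the copy $(b,C)$.
\begin{description}
\item (a) Identify $(x,x,x,x)$ with the element $bx$ of the master, for all $x\in E$.
\item (b) Identify $(h,h,h,c)$ with the element $bh$ of the master, for $h\in\{h_0,h_1\}$.
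\item (c) Identify $\bar h_k$ with a variable $[b,y_k]$, for $k=1,2,3$. This variable is shared by all clauses that contain $y_k$.
\item (d) Impose the constraint $\{0\}$ on $(a_1x,\dots,a_4x)$, for all $a\in Z$ and all $x\in E$ of visible sort.
\end{description}
The instance has linear size.

Suppose that the clauses have a 1-in-3 assignment $\sigma$. Map the master by $\beta$. Map the copy $(b,C)$ by $\beta bp_j$, where $y_j$ is the true variable of $C$. Idempotence gives (a). Property (G1) gives (b) and (c), with $[b,y]$ mapped to $\beta bh_{\sigma(y)}$. Property (G2) gives (d). This solution is live because $\beta$ is.

Conversely, let $t$ be a live solution. Let $u$ be its restriction to the master, and let $f_{b,C}:E^4\to B_\cL$ be the map it induces on the copy $(b,C)$. By (a), $f_{b,C}(x,x,x,x)=ubx$. Every variable lies in one of these copies, so the set $F$ of all $f_{b,C}$ has a live member. By (K2) there are a homomorphism $\gamma:(\im F)^l\to E$ and pairs $(b_i,C_i)$ such that the polymorphism
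$$q(x^1,\dots,x^l)=\gamma\big(f_{b_1,C_1}(x^1),\dots,f_{b_l,C_l}(x^l)\big),\qquad x^i\in E^4,$$
is live at some tuple over $S$. By (d), for $a\in Z$ the maps $f_{b,C}(a)$ and $f_{b,C}(0,0,0,0)$ are both dead, so they agree on the visible sorts. Hence $q$ is $Z$-blind. By (G3) there are $b'_i\in S$ such that, with $d_i=b_ib'_i$, the endomorphism
$$w=\gamma(ud_1,\dots,ud_l)$$
is live. It is therefore an automorphism.

For every clause $C$ define the $4$-ary polymorphism
$$q_C(x)=w^{-1}\gamma\big(f_{d_1,C}(x),\dots,f_{d_l,C}(x)\big).$$
This is well defined, because $\gamma$ is defined on a power of all of $\im F$. By (a), $q_C$ is idempotent, so it follows one of its arguments. By (b), $q_C(h,h,h,c)=h$ for both $h=h_0$ and $h=h_1$, so that argument is not the fourth. Hence exactly one of $q_C(\bar h_1),q_C(\bar h_2),q_C(\bar h_3)$ lies in $H_1$. By (c),
$$q_C(\bar h_k)=w^{-1}\gamma\big(t[d_1,y_k],\dots,t[d_l,y_k]\big),$$
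which depends only on $y_k$ and not on $C$. Declare $y_k$ true when this value lies in $H_1$. This is a 1-in-3 assignment.
\end{proof}

\section{Minimal-Model Systems}

To apply Theorem \ref{t-live}, we let $0$ stand for the value that a variable has in the model being checked. We then need a way to force a minimized variable to keep its value. A single formula serves this purpose.

Fix $\Gamma$ and $\cK$. Let $\Omega$ be the formula with a variable $(\kappa,d)$ of kind $\kappa$ for each $\kappa\in\cK$ and $d\in D$. Its atoms are all
$$R\big((\kappa_1,d_1),\dots,(\kappa_r,d_r)\big)\quad\text{with }R\in\Gamma\text{ and }(d_1,\dots,d_r)\in R.$$
The assignment $(\kappa,d)\mapsto d$ is a model. Fix a minimal model $\omega$ below it. Call a pair $(\kappa,d)$ \emph{admissible} if $\kappa=*$ or $\omega(\kappa,d)=d$.

\begin{lemma}\label{l-adm}
Let $s$ be a model of a $\Gamma$-formula whose variables have kinds in $\cK$. If some pair $(\kappa(v),s(v))$ is not admissible, then $v\mapsto\omega(\kappa(v),s(v))$ is a smaller model.
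\end{lemma}
\begin{proof}
The map $v\mapsto(\kappa(v),s(v))$ sends atoms to atoms of $\Omega$, so the assignment is a model. It is below $s$ by the choice of $\omega$, and it differs from $s$ at the non-varying variable in question.
\end{proof}

\begin{theorem}\label{t-circ}
For every finite constraint language $\Gamma$ and every policy $\cK$, model checking for $\Circ(\Gamma,\cK)$ is in P or co-NP-complete. A valid case can be computed from $\Gamma$ and $\cK$. In the first case, a minimal model below any given model can be found in polynomial time.
\end{theorem}
\begin{proof}
Define a template $B$ whose sorts are the admissible pairs. The sort $(*,a)$ is hidden and has domain $D$. For an order $\kappa$, the sort $(\kappa,a)$ is visible and consists of the elements that are at most $a$ in $\kappa$. In both cases the element $0$ is $a$.

For each $R\in\Gamma$ and each tuple of sorts $((\kappa_1,a_1),\dots,(\kappa_r,a_r))$ with $(a_1,\dots,a_r)\in R$, include the restriction of $R$ to these sorts. Include also the relation $\{0\}$ on each visible sort.

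Suppose that $\Live(B)$ is in P. Given a formula and an assignment $s$, first check that $s$ satisfies the formula. If some pair $(\kappa(v),s(v))$ is inadmissible, Lemma \ref{l-adm} supplies a smaller model. Otherwise give each $v$ the sort $(\kappa(v),s(v))$. The live solutions of the resulting instance are exactly the models smaller than $s$. So we can decide minimality and find a smaller model when there is one. A model can be lowered at most $|D|$ times per variable, which gives the last assertion.

Suppose that $\Live(B)$ is NP-complete, and let $I$ be an instance. Give a variable of sort $(\kappa,a)$ the kind $\kappa$ and the value $a$. Replace each constraint that comes from $\Gamma$ by the corresponding atom. Add a copy of $\Omega$ with the values $\omega$. For each constraint $\{0\}$ on a variable of sort $(\kappa,a)$, identify that variable with the variable $(\kappa,a)$ of $\Omega$. Their values agree by admissibility. We obtain a formula together with a model $s$.

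A live solution of $I$, combined with $\omega$, is a model smaller than $s$. Conversely, a smaller model must agree with $\omega$ on the non-varying variables of $\Omega$, since $\omega$ is minimal. It therefore satisfies the constraints $\{0\}$ and gives a live solution of $I$. So model checking is co-NP-hard, and it clearly belongs to co-NP.
\end{proof}

A \emph{clause} is a disjunction of literals $v\neq a$. \emph{Clausal inference} asks whether a given clause holds in all minimal models of a given theory.

\begin{corollary}\label{c-inf}
For every finite $\Gamma$ and every policy $\cK$, one of the following holds.
\begin{description}
\item (1) $\Circ(\Gamma,\cK)\preceq\PF$, and clausal inference is in co-NP.
\item (2) Clausal inference is NP-hard, and $\Circ(\Gamma,\cK)\not\preceq\exists\PF$ unless NP $=$ co-NP.
\end{description}
\end{corollary}
\begin{proof}
If model checking is in P, apply Lemma \ref{l-known}(1), and refute an inference by guessing a minimal model. Suppose it is co-NP-complete. A model $s$ is not minimal if and only if $\bigvee_v v\neq s(v)$ holds in all minimal models, so inference is NP-hard. A reduction to $\exists\PF$ would put model checking in NP.
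\end{proof}

With quantifiers there is a second source of hardness, since the values of the quantified variables are not supplied. Fix an order $\le$ and take $\cK=\{\le,*\}$. Let $D_0$ be the set of those $a$ for which $(\le,a)$ is admissible, and put
$$\Gamma_0=\Gamma\cup\{\{a\}:a\in D_0\}.$$

\begin{theorem}\label{t-four}
For every finite constraint language $\Gamma$ and every partial order $\le$ on its domain, the complexity of model checking for $\Min(\exists\Gamma,\le)$ is given by the following table. A valid entry can be computed from $\Gamma$ and $\le$.
\begin{center}
\begin{tabular}{l|cc}
 & \multicolumn{2}{c}{model checking for $\Circ(\Gamma,\{\le,*\})$}\\
 & in P & co-NP-complete\\ \hline
$\CSP(\Gamma_0)$ in P & in P & co-NP-complete\\
$\CSP(\Gamma_0)$ NP-complete & NP-complete & $D^P$-complete
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
By Lemma \ref{l-known}(3) and Theorem \ref{t-circ}, the table is exhaustive and effective. Consider a theory $\exists Y\varphi$ and an assignment $M$ to its free variables. Regard the variables in $Y$ as varying. If $s$ is any model of $\varphi$ extending $M$, then $M$ is minimal exactly when $s$ is. By Lemma \ref{l-adm}, we may reject at once if $M$ has a value outside $D_0$. Otherwise, deciding whether $M$ extends is an instance of $\CSP(\Gamma_0)$.

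We first prove the upper bounds. The existence of an extension is an NP condition, and the absence of a smaller model is a co-NP condition. So the problem is always in $D^P$. In the first row an extension can be found in polynomial time, which gives the bounds P and co-NP. In the first column we can guess an extension and check it in polynomial time, which gives the bound NP.

In the second column, co-NP-hardness follows from Theorem \ref{t-circ} by quantifying the varying variables.

For the second row, take an instance $I$ of $\CSP(\Gamma_0)$. If some variable is required to equal two different constants, output a fixed negative instance. Otherwise add a copy of $\Omega$, and replace each constraint $\{a\}$ by identifying its variable with $(\le,a)$. Leave only the variables $(\le,d)$ of $\Omega$ free, and let $M$ be the restriction of $\omega$ to them. Then $M$ extends to a model if and only if $I$ is satisfiable. If it extends, it is minimal, because $\omega$ is a minimal model of $\Omega$. This proves NP-hardness.

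For the last entry, conjoin the two constructions on disjoint variables. The combined assignment is a minimal model if and only if both parts are. This gives $D^P$-hardness.
\end{proof}

\noindent{\bf Example 3.} All four entries occur.
\begin{description}
\item (1) Horn clauses of length at most three, with $0<1$, give a problem in P.
\item (2) The 1-in-3 relation with the discrete order gives an NP-complete problem.
\item (3) Take the equations $x+y+z-m=2$ and $x+x'-m=1$ over $\mathbb Z_3$, ordered by $0<1<2$. Here $\CSP(\Gamma_0)$ is in P. Write the first equation for each clause $(x,y,z)$ of a 1-in-3 instance, and the second for each variable $x$, with one common $m$. A model smaller than the all-$1$ model must have $m=0$, and then has exactly one $0$ in each clause. Conversely, each 1-in-3 assignment gives such a model. So the problem is co-NP-complete.
\item (4) The language of Example 1 gives a $D^P$-complete problem.
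\end{description}

We now return to the four propositional systems.

\begin{theorem}\label{t-place}
Let $\cS$ be $\Min(\Gamma,\le)$ or $\Min(\exists\Gamma,\le)$, where $\Gamma$ is finite. According as Theorem \ref{t-circ} or Theorem \ref{t-four} classifies its model checking problem as in P, NP-complete, co-NP-complete or $D^P$-complete, let $\cS^+$ be
$$\PF,\qquad\exists\PF,\qquad\Min\PF\qquad\text{or}\qquad\Min\exists\PF.$$
Then $\cS\preceq\cS^+$. If NP $\neq$ co-NP, then for each $\cS'$ among these four systems, $\cS\preceq\cS'$ if and only if $\cS^+\preceq\cS'$.
\end{theorem}
\begin{proof}
The first two cases of $\cS\preceq\cS^+$ follow from Lemma \ref{l-known}(1). For the others, encode $d\in D$ by the characteristic vector of $\{d':d'\le d\}$. This embeds $(D,\le)$ into a Boolean cube. Atoms, and the condition of being a valid code, become propositional formulas of constant size. Hence $\Min(\Gamma,\le)\preceq\Min\PF$ and $\Min(\exists\Gamma,\le)\preceq\Min\exists\PF$.

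There remains $\Min(\exists\Gamma,\le)$ in the co-NP-complete case, where $\CSP(\Gamma_0)$ is in P. Given $\exists Y\varphi$, consider the assignments to its free variables that take values in $D_0$ and extend to models of $\varphi$. By Lemma \ref{l-adm} they include all minimal models. Every satisfying assignment lies above a minimal one, so their minimal elements are exactly the minimal models. In polynomial time we can build a circuit $C$ on $n$ bits that accepts precisely their codes.

We turn $C$ into a formula without disturbing the order, using the idea behind Berkowitz's slice functions \cite{berkowitz}. Let $|x|$ be the number of ones in $x$. For $0\le j\le n$ introduce a block $z^j$ with one variable for each gate of $C$. Let $\psi(x,z)$ state, for every $j$, that
\begin{itemize}
\item if $|x|<j$, then $z^j$ is all zeros,
\item if $|x|>j$, then $z^j$ is all ones, and
\item if $|x|=j$, then $z^j$ lists the gate values of $C$ on $x$, and $C$ accepts.
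\end{itemize}
Threshold functions have formulas constructible in polynomial time, so $\psi$ is constructible too. Its models are the pairs $(x,z(x))$ with $x$ accepted by $C$, where $z(x)$ is poly-time computable for every $x$. If $x<x'$, then $z(x)\le z(x')$. Indeed, a nonzero block of $z(x)$ has index $j\le|x|<|x'|$, and that block of $z(x')$ is all ones. Thus $(x,z(x))$ is a minimal model of $\psi$ exactly when $x$ is a minimal accepted input. This gives $\cS\preceq\Min\PF$.

Finally, suppose NP $\neq$ co-NP. A system with NP-hard model checking cannot reduce to $\PF$ or $\Min\PF$, whose model checking problems are in co-NP. A system with co-NP-hard model checking cannot reduce to $\PF$ or $\exists\PF$, whose model checking problems are in NP. Together with Lemma \ref{l-known}(2) and transitivity, this proves the last assertion.
\end{proof}

\section{Conclusion and Future Work}

We have classified minimal model checking for all finite constraint languages over finite partially ordered domains. Only the four complexities already present in the propositional systems of \cite{sz} occur. In particular, if NP $\neq$ co-NP, a system $\Min(\Gamma,\le)$ or $\Min(\exists\Gamma,\le)$ that reduces to both $\exists\PF$ and $\Min\PF$ already reduces to $\PF$.

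We have not classified these systems under poly-space reductions, nor determined the exact complexity of inference. Both questions need different criteria. In Example 1, once we know which connected components have a 1-in-3 assignment, the minimal models are described by a short propositional formula. So that system has co-NP-complete model checking, but it has a poly-space reduction to $\PF$ and its inference problem is in $\mathrm P^{\mathrm{NP}}$. We also leave open the case of arbitrary preorders, in which some distinct values of a minimized variable are equally preferred. Our proof uses the fact that a visible variable has only one value that does not count as an improvement.

\begin{thebibliography}{99}

\bibitem{bbko} L. Barto, J. Bul\'in, A. Krokhin and J. Opr\v{s}al. Algebraic approach to promise constraint satisfaction. \emph{Journal of the ACM} 68(4), 2021.

\bibitem{berkowitz} S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

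\bibitem{bulatov} A. Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proc. FOCS}, 2017.

\bibitem{bjk} A. Bulatov, P. Jeavons and A. Krokhin. Classifying the complexity of constraints using finite algebras. \emph{SIAM Journal on Computing} 34(3), 2005.

\bibitem{cadoli} M. Cadoli. The complexity of model checking for circumscriptive formulae. \emph{Information Processing Letters} 44(3), 1992.

\bibitem{cohen} D. Cohen. Tractable decision for a constraint language implies tractable search. \emph{Constraints} 9(3), 2004.

\bibitem{kk1} L. Kirousis and P. Kolaitis. The complexity of minimal satisfiability problems. \emph{Information and Computation} 187(1), 2003.

\bibitem{kk2} L. Kirousis and P. Kolaitis. A dichotomy in the complexity of propositional circumscription. \emph{Theory of Computing Systems} 37(6), 2004.

\bibitem{nj} G. Nordh and P. Jonsson. An algebraic approach to the complexity of propositional circumscription. In \emph{Proc. LICS}, 2004.

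\bibitem{schaefer} T. Schaefer. The complexity of satisfiability problems. In \emph{Proc. STOC}, 1978.

\bibitem{sz} Y. Shen and X. Zhao. NP-logic systems and model-equivalence reductions. In \emph{Proc. CCA}, 2010. arXiv:1006.0403.

\bibitem{siggers} M. Siggers. A strong Mal'cev condition for locally finite varieties omitting the unary type. \emph{Algebra Universalis} 64, 2010.

\bibitem{szendrei} \'A. Szendrei. Term minimal algebras. \emph{Algebra Universalis} 32, 1994.

\bibitem{zkb} X. Zhao and H. Kleine B\"uning. Model-equivalent reductions. In \emph{Proc. SAT}, 2005.

\bibitem{zhuk} D. Zhuk. A proof of the CSP dichotomy conjecture. \emph{Journal of the ACM} 67(5), 2020.

\bibitem{rainbow} D. Zhuk. No-rainbow problem and the surjective constraint satisfaction problem. In \emph{Proc. LICS}, 2021. arXiv:2003.11764.

\end{thebibliography}
\end{document}
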